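# Tuning parameter selectors for partially linear models without global smoothness

Claude

*Autonomous unpublished manuscript*

## Summary

Existing proofs that BIC selects the true covariates in a partially linear model assume that the nonparametric component is smooth over its whole range. We ask how much regularity consistent selection needs. The linear covariates are fixed in number and not collinear given the nonparametric covariate, and the errors are independent of the covariates and have a finite fourth moment. We show that BIC, with any nonrandom vanishing penalty, overfits for some continuous component. We then propose a selector for the smoothly clipped absolute deviation method whose penalty is estimated from the data. For fixed coefficients and a square integrable component, it is consistent in three cases: for any error distribution, if the component has a prescribed modulus of continuity at one point near which the design is not too sparse; for normal errors, if the component is bounded on one open set of positive probability; and with no further condition, if the error distribution is known up to scale and is not self-decomposable. No selector can replace the first requirement by continuity everywhere, or omit the second. The third is also necessary among error distributions with rapidly decaying characteristic functions. Under normal errors, consistency for all continuous components raises the smallest detectable coefficient to order $(\log\log n/\log n)^{1/2}$, even at some polynomial components. For Hölder components our selector attains this order, up to an arbitrarily slowly diverging factor.

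*Some key words:* Baire category; BIC; Partially linear model; Selection consistency; Self-decomposable distribution; Smoothly clipped absolute deviation

## 1. Introduction

A partially linear model adjusts for a covariate $u$ without specifying the form of its effect $\alpha(u)$. If part of that effect is missed, an irrelevant variable related to $u$ can take its place and be selected. Hence, it is important to know what must be assumed about $\alpha$ before a selected model can be trusted.

Wang et al. (2007) showed that generalised crossvalidation overfits when it tunes the smoothly clipped absolute deviation, or SCAD, method of Fan & Li (2001), and that BIC does not. They carried this conclusion to the partially linear model, assuming a twice differentiable $\alpha$, a Lipschitz regression of the other covariates on $u$, and a regular design density. Later work has greatly enlarged the number of covariates allowed in parametric models (Wang et al., 2009; Fan & Tang, 2013; Wang et al., 2013). In semiparametric models, however, selection theory continues to place $\alpha$ in a smoothness class over its whole domain (Bunea, 2004; Fan & Li, 2004; Li & Liang, 2008; Xie & Huang, 2009; Liang et al., 2010). Han et al. (2017) weakened this to low-order Hölder conditions.

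There are reasons to expect that global smoothness is indispensable. The best rate for estimating a semiparametric coefficient deteriorates with the smoothness (Robins et al., 2009), and without smoothness no polynomial rate is guaranteed (Ritov & Bickel, 1990). A penalty must exceed the estimation error, so there seems to be nothing on which to base it. Moreover, for general distributions, conditional independence admits neither a useful test of uniform level (Shah & Peters, 2020) nor a consistent test (Boeken et al., 2026).

We show that global smoothness is nevertheless unnecessary. What is needed is a lower confidence bound for the error variance. The excess of the residual variance over this bound limits the part of $\alpha$ that has been missed, and so provides a valid penalty. The bound can be obtained from one well-behaved point of $\alpha$, from normality and local boundedness, or from the shape of the error distribution alone. We prove an impossibility result for each of these three routes, and find the signal strength that the second one costs.

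Some of our tools are borrowed. Topological arguments for the existence of consistent procedures go back to Le Cam & Schwartz (1960) and Dembo & Peres (1994). Kotekal (2024) found the rate $\log\log n/\log n$ for estimating a normal variance when the means are bounded. Our Lemma 4 is a one-sided, localised version of his upper bound, based on the moment device of Lindsay (1989). Moment matching by quadrature follows Wu & Yang (2020).

## 2. The Noise-Calibrated Selector

Let $(u_i,x_i,y_i)$, $i=1,\dots,n$, be a random sample from

$$y=\alpha(u)+x'\beta+\sigma\epsilon, \tag{2.1}$$

where $u\in\mathcal R^q$, $x\in\mathcal R^d$, $\sigma>0$ is unknown, and $q$ and $d$ are fixed. Write $Y=(y_1,\dots,y_n)'$ and $X=(x_1,\dots,x_n)'$.

Divide $\mathcal R^q$ into a grid of half-open cubes of side $h$. Let $J$ be the number of cubes that contain some $u_i$, and let $S_h$ be the projection matrix that averages within cubes. Put $X_h=(I-S_h)X$ and $Y_h=(I-S_h)Y$. The profile SCAD estimator $\hat\beta_\lambda$ is a global minimiser of

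$$\frac1{2n}\|Y_h-X_hb\|^2+\sum_{j=1}^d p_\lambda(|b_j|). \tag{2.2}$$

Here $p_\lambda$ is the SCAD penalty with parameter $a>2$. It is nondecreasing, equals $\lambda t$ for $0\le t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

Let $\mathcal S_\lambda=\{j:\hat\beta_{\lambda j}\ne0\}$ and $\mathrm{SSE}_\lambda=\|Y_h-X_h\hat\beta_\lambda\|^2$. We choose $\hat\lambda$ from $\Omega=\{2^{-j}:j=0,1,\dots,\lfloor\log_2n\rfloor\}$ by minimising

$$\log\mathrm{SSE}_\lambda+\kappa\,|\mathcal S_\lambda|. \tag{2.3}$$

The choices $\kappa=2/n$ and $\kappa=\log(n)/n$ give AIC and BIC, with the number of nonzero coefficients as the degrees of freedom.

Let $\hat\beta_F$ be the unpenalised least squares estimator of $Y_h$ on $X_h$. Denote its residual sum of squares by $\mathrm{SSE}_F$, and put $\hat\sigma^2=\mathrm{SSE}_F/(n-J-d)$. This quantity estimates $\sigma^2$ plus the mean square of the part of $\alpha$ that $S_h$ fails to remove. Given a statistic $\tilde\sigma\ge0$ that is unlikely to exceed $\sigma$, we propose the penalty

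$$\hat\kappa=\Big(1-\frac{\tilde\sigma^2}{\hat\sigma^2}\Big)_++n^{-1/3}. \tag{2.4}$$

We call (2.3) with $\kappa=\hat\kappa$ the noise-calibrated selector. Three choices of $\tilde\sigma$ are given in §3.3.

## 3. Theoretical Results

### 3.1. Notation and conditions

The true model is $\mathcal S_T=\{j:\beta_j\ne0\}$. The oracle estimator $\hat\beta_T$ is the least squares estimator of $Y_h$ on $X_h$ with the coefficients outside $\mathcal S_T$ set to zero, and $\mathrm{SSE}_T$ is its residual sum of squares. A selector is any possibly randomised rule that returns a subset of $\{1,\dots,d\}$. It is consistent over a class if it returns $\mathcal S_T$ with probability tending to one under each fixed distribution in that class.

Distances in $\mathcal R^q$ are measured in the maximum norm. We write $F$ for the distribution of $\epsilon$ and $F_s$ for that of $s\epsilon$. The distribution $F$ is self-decomposable if, for every $c\in(0,1)$, it is the convolution $F_c*G$ for some distribution $G$.

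*Condition 1.* The error $\epsilon$ is independent of $(u,x)$, with mean 0, variance 1 and a finite fourth moment. Also $E\{\alpha(u)^2\}$ and $E\|x\|^2$ are finite, and $\Sigma=E\{\mathrm{cov}(x\mid u)\}$ is positive definite.

*Condition 2.* The bandwidth is nonrandom, with $h\to0$ and $nh^q\to\infty$.

*Condition 3.* One of the following holds, and we know which.

(a) A nondecreasing function $\omega$ is given, with $\omega(r)\to0$ as $r\to0$. For some unknown $u_0$ and $C$, and all small $r$, we have $|\alpha(u)-\alpha(u_0)|\le C\omega(r)$ whenever $\|u-u_0\|\le r$, and $\mathrm{pr}(\|u-u_0\|\le r)\ge r^q/C$.

(b) The distribution $F$ is normal, and $\alpha$ is bounded on some unknown open set $U$ with $\mathrm{pr}(u\in U)>0$.

(c) The distribution $F$ is known and is not self-decomposable.

Condition 1 identifies $\beta$. It requires no smoothness of $\alpha$ or of $E(x\mid u)$, and no density for $u$. In Condition 3(a), the single choice $\omega(r)=1/\log(e+1/r)$ covers every Hölder exponent. Condition 3(b) holds under normal errors whenever $\alpha$ is continuous at one point of the support of $u$. Condition 3(c) includes every known error distribution of bounded support, since self-decomposable distributions are infinitely divisible.

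Our negative results already hold in the following *simple design*. We take $d=q=1$, $u\sim\mathrm{Un}(0,1)$ and $x\in\{0,1\}$, with $\mathrm{pr}(x=1\mid u)=\pi(u)$. The function $\pi$ belongs to the set $\Pi$ of measurable functions from $[0,1]$ to $[0,1]$ with $\int\pi(1-\pi)>0$.

### 3.2. The overfitting effect of BIC

We first show that a selector which usually discards an irrelevant covariate must also discard some relevant ones. Let $\mathcal A$ be either $C[0,1]$ or $L^2[0,1]$, and write $\|\cdot\|_{\rm TV}$ for total variation distance.

**Lemma 1.** *Consider the simple design, and let $F$ have a density. Fix $0<\gamma\le1$. Suppose that a selector satisfies $\limsup_n\mathrm{pr}(x\text{ is selected})<\gamma$ whenever $\beta=0$, $\sigma=1$, $\alpha\in\mathcal A$ and $\pi\in\Pi$. Then there are polynomials $\alpha_0$ and $\pi_0$, with $0<\pi_0<1$ on $[0,1]$, and numbers $0<\delta\le1$, $\gamma'<\gamma$ and $N$, with the following property.*

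*Let $H_0$ and $H_1$ be distributions with $\|H_0-H_1\|_{\rm TV}\le\delta$. Suppose that they are supported in $[-\delta,\delta]$ if $\mathcal A=C[0,1]$, and have second moments at most $\delta^2$ if $\mathcal A=L^2[0,1]$. If the data follow*

$$\mathrm{pr}(x=1\mid u)=\pi_0(u),\qquad y=\alpha_0(u)+w+\epsilon,\qquad w\mid(u,x)\sim H_x, \tag{3.1}$$

*with $\epsilon\sim F$ independent of $(u,x,w)$, then $\mathrm{pr}(x\text{ is selected})\le\gamma'$ for every $n\ge N$.*

Proofs are deferred to the Appendix. In (3.1) the response does depend on $x$, through $w$. The selector cannot tell $w$ from a small, rapidly oscillating part of $\alpha$. Taking $H_1$ to be a shift of $H_0$ gives our first theorem.

**Theorem 1.** *Consider the simple design and fix $\eta_0>0$. Suppose that a selector retains $x$ with probability tending to one whenever $\beta\ne0$, $\alpha$ and $\pi$ are polynomials with $0<\pi<1$, and the error is the sum of independent $N(0,1)$ and $\mathrm{Un}(-\eta,\eta)$ variables with $0<\eta<\eta_0$. Then there are a continuous $\alpha$ and a $\pi\in\Pi$ such that, with $\beta=0$ and $N(0,1)$ errors,*

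$$\limsup_n\ \mathrm{pr}(x\text{ is selected})=1.$$

*Under Condition 2, this applies to (2.3) with any nonrandom $\kappa\to0$.*

The hypothesis of Theorem 1 concerns only smooth components and light-tailed errors. Hence, the conclusion applies to any smoother, bandwidth rule or criterion that works in those cases. In particular, no selector is consistent over all continuous components when the error distribution is unknown.

### 3.3. Consistency of the noise-calibrated selector

Let $A=(I-S_h)\{\alpha(u_1),\dots,\alpha(u_n)\}'$ and $\Delta^2=\|A\|^2/n$. Let $b_n$ be the smallest of 1 and the $|\beta_j|$, $j\in\mathcal S_T$. In Lemmas 2 and 4 and Theorem 4 only, $\beta$ and $\sigma$ may vary with $n$, provided that $\mathcal S_T$ is fixed and $\|\beta\|$, $\sigma$ and $1/\sigma$ are bounded.

**Lemma 2.** *Suppose that Conditions 1 and 2 hold and $\mathrm{pr}(\tilde\sigma\le\sigma)\to1$. Then $\Delta=o_p(1)$, and*

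$$\|\hat\beta_F-\beta\|^2=o_p(\hat\kappa),\qquad \hat\kappa=O_p(\Delta^2+|\sigma^2-\tilde\sigma^2|+n^{-1/3}).$$

*If also $\hat\kappa=o_p(b_n^2)$, the noise-calibrated selector satisfies $\mathrm{pr}(\hat\beta_{\hat\lambda}=\hat\beta_T,\ \mathcal S_{\hat\lambda}=\mathcal S_T)\to1$.*

No rate of convergence for $\Delta$ is required. For fixed $\beta$, it remains only to find a consistent $\tilde\sigma$ that stays below $\sigma$. In each construction below, we set $\tilde\sigma=0$ if the defining set is empty.

Under Condition 3(a), we look for the least noisy part of the design. Divide $\mathcal R^q$ into cubes of side $r_n=n^{-1/(5q)}$. Let a cube $Q$ contain $n_Q$ of the $u_i$, and let $\mathrm{SSE}_Q$ be the residual sum of squares from regressing $y$ on $(1,x)$ within $Q$. Define

$$\tilde\sigma^2=\Big\{\min_{Q:\,n_Q\ge n^{3/4}}\frac{\mathrm{SSE}_Q}{n_Q}-\omega(2r_n)-n^{-1/8}\Big\}_+. \tag{3.2}$$

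**Lemma 3.** *Under Conditions 1 and 3(a), the estimator (3.2) satisfies $\mathrm{pr}(\tilde\sigma\le\sigma)\to1$ and $\tilde\sigma\to\sigma$ in probability.*

Under Condition 3(b), we use the fact that a bounded variable has no normal component. Put $\ell=\log n$ and $k=\lceil\ell/(20\log\ell)\rceil$, and choose $B_n\to\infty$ with $B_n^2/k\to0$. Consider dyadic cubes in the space of $z=(u,x)$, of side $2^{-j}$ with $0\le j\le\ell$. Call such a cube admissible if it contains at least $n/\ell$ observations, all with $|y_i|\le\ell$. Let $T_Q(v)$ be the average, over the observations in $Q$, of the Hermite polynomial

$$\sum_{j=0}^k\binom{2k}{2j}(2j-1)!!\,(-v)^j\,y_i^{2k-2j}.$$

Define

$$\tilde\sigma^2=\inf\{v\in[0,\ell]:T_Q(v)\le2B_n^{2k}\text{ for some admissible }Q\}. \tag{3.3}$$

**Lemma 4.** *Under Conditions 1 and 3(b), the estimator (3.3) satisfies $\mathrm{pr}(\sigma^2-3B_n^2/k\le\tilde\sigma^2\le\sigma^2)\to1$.*

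Under Condition 3(c), we ask how small a multiple of $\epsilon$ could be a component of the residuals. Let $c_0$ be the supremum of those $c\in[0,1)$ for which $F=F_c*G$ for some $G$. We show in the Appendix that $c_0<1$, and we fix $c_1\in(c_0,1)$. Let $\hat G$ be the empirical distribution of the entries of $Y_h-X_h\hat\beta_F$. For distributions with characteristic functions $\varphi_G$ and $\varphi_H$, put $D(G,H)=\int|\varphi_G(t)-\varphi_H(t)|e^{-|t|}dt$. Define

$$\tilde\sigma=\inf\Big[s\ge c_1\hat\sigma:\ \inf_HD(\hat G,H*F_s)\le\{(J+d)/n\}^{1/4}\Big], \tag{3.4}$$

where $H$ ranges over all distributions on the real line.

**Lemma 5.** *Under Conditions 1, 2 and 3(c), the estimator (3.4) satisfies $\mathrm{pr}(\tilde\sigma\le\sigma)\to1$ and $\tilde\sigma\to\sigma$ in probability.*

Each of Lemmas 3–5 supplies the input to Lemma 2, and our main result follows.

**Theorem 2.** *Suppose that Conditions 1–3 hold, and let $\tilde\sigma$ be given by (3.2), (3.3) or (3.4) in cases (a), (b) or (c), respectively. Then the noise-calibrated selector satisfies*

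$$\mathrm{pr}(\hat\beta_{\hat\lambda}=\hat\beta_T,\ \mathcal S_{\hat\lambda}=\mathcal S_T)\to1.$$

*Moreover, $\hat\kappa\to0$ in probability and $\mathrm{pr}(\|\hat\beta_F-\beta\|\le\hat\kappa^{1/2})\to1$.*

The last assertion gives a shrinking confidence region for $\beta$, although no rate is known in advance. In cases (a) and (b), Theorem 2 allows $\alpha$ to be an arbitrary square integrable function outside an arbitrarily small neighbourhood of one unknown point.

### 3.4. Limits of consistent selection

Theorem 1 shows that the modulus at one point in Condition 3(a) cannot be exchanged for continuity at every point. The next result addresses cases (b) and (c).

**Theorem 3.** *Let $F$ be known, with mean 0, variance 1 and a finite fourth moment. Suppose that its characteristic function is $o(|t|^{-j})$ as $|t|\to\infty$, for every $j$. A selector that is consistent over all models (2.1) satisfying Condition 1 exists if and only if $F$ is not self-decomposable. If $F$ is self-decomposable, none exists even in the simple design.*

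The normal distribution is self-decomposable. Hence, the local boundedness in Condition 3(b) cannot be omitted.

We next determine what consistency over rough components costs when the component is in fact smooth. Put $\zeta_n=(\log\log n/\log n)^{1/2}$.

**Theorem 4.** *Suppose that the errors are normal.*

*(i) Let Condition 1 hold, let $\alpha$ be Hölder continuous of some positive order, and take $h=n^{-c}$ with $0<c<1/q$. If $b_n/(B_n\zeta_n)\to\infty$, the noise-calibrated selector based on (3.3) satisfies $\mathrm{pr}(\mathcal S_{\hat\lambda}=\mathcal S_T)\to1$.*

*(ii) In the simple design, take any selector that is consistent whenever $\beta=0$, $\sigma=1$, $\alpha$ is continuous and $\pi\in\Pi$. For every $\gamma>0$ there are polynomials $\alpha_0$ and $\pi_0$, a constant $c>0$, and sequences $\beta_n$ and $\sigma_n\to1$ with $\beta_n/\zeta_n\to c$, under which $\limsup_n\mathrm{pr}(x\text{ is selected})\le\gamma$.*

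Since $B_n$ may diverge arbitrarily slowly, the two parts identify $\zeta_n$ as the detection boundary. Part (ii) assumes only pointwise consistency, and the loss of power occurs at fixed polynomials. Thus, no selector can be consistent for all continuous components and also detect coefficients of order $n^{-c}$ at all smooth ones, for any $c>0$.

## 4. Nonparametric Regression Model

The same idea applies when no part of the regression is linear. Consider

$$y=f(z)+\sigma\epsilon, \tag{4.1}$$

where $z\in[0,1)^d$, $f$ is bounded and measurable, and $\epsilon\sim N(0,1)$ is independent of $z$. Suppose that the distribution of $z$ has a density, with respect to the product of its marginals, that is bounded away from zero and infinity. There is then a smallest set $\mathcal S_T$ such that $f$ is almost surely a function of the coordinates in $\mathcal S_T$.

Divide each axis into $\lceil n^{1/(2d)}\rceil$ equal intervals. For $\mathcal S\subset\{1,\dots,d\}$, form cells from the coordinates in $\mathcal S$, and let $n\hat\sigma^2_{\mathcal S}$ be the within-cell sum of squares of the responses. Write $\mathcal S_F$ for the full set. With $\tilde\sigma$ computed from (3.3), let $\hat{\mathcal S}$ minimise

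$$\hat\sigma^2_{\mathcal S}+|\mathcal S|\,\tilde\kappa,\qquad \tilde\kappa=(\hat\sigma^2_{\mathcal S_F}-\tilde\sigma^2)_+^{1/2}+n^{-1/6}.$$

**Theorem 5.** *Under the assumptions of this section, $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)\to1$.*

Neither $f$ nor the design density needs to be continuous anywhere.

## 5. Discussion

Our selectors transfer knowledge of the noise level from one part of the design to another, so the independence of the errors and covariates is central. Theorems 2 and 5 are pointwise statements. We do not claim that the oracle estimator is root-$n$ consistent when $\alpha$ is rough. The constants in §3.3 were chosen for short proofs, and we offer no numerical study. In particular, (3.3) would need very large samples, although Theorem 4 shows that its logarithmic rate is intrinsic.

Two questions remain. Theorem 3 does not settle self-decomposable errors whose characteristic function decays only polynomially, such as the Laplace distribution. It would also be useful to let $d$ grow with $n$.

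## Appendix

### Proofs

*Proof of Lemma 1.* Let $e_n(\alpha,\pi)$ be the probability of selecting $x$ when $\beta=0$ and $\sigma=1$. Since $F$ has a density, convergence of $\alpha$ and $\pi$ in measure implies convergence of the law of $(u,x,y)$ in total variation. Hence, $e_n$ is continuous under such convergence.

Give $\Pi$ the $L^1$ metric. It is an open subset of the complete space of $[0,1]$-valued functions, so $\mathcal A\times\Pi$ is a Baire space. It is the union of the closed sets

$$\{(\alpha,\pi):e_n(\alpha,\pi)\le\gamma-2/N\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$

and one of these has an interior point. Polynomials are dense. Hence, there are $N$, $r\in(0,1)$ and polynomials $\alpha_0$ and $0<\pi_0<1$ such that

$$e_n(\alpha,\pi)\le\gamma-2/N\quad\text{if }n\ge N,\ \|\alpha-\alpha_0\|_{\mathcal A}\le r,\ \|\pi-\pi_0\|_1\le r. \tag{A1}$$

When $\mathcal A=C[0,1]$, Lusin's theorem and the continuity of $e_n$ extend (A1) to every measurable $\alpha$ with $\sup|\alpha-\alpha_0|\le r$. Take $\delta=r/(2N)$ and $\gamma'=\gamma-1/N$.

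Under (3.1), let $g(u,\cdot)$ be the conditional quantile function of $w$ given $u$, and put $\psi(u,w)=\mathrm{pr}(x=1\mid u,w)$. Bayes' formula gives

$$E|\psi(u,w)-\pi_0(u)|=2E[\pi_0(u)\{1-\pi_0(u)\}]\,\|H_0-H_1\|_{\rm TV}\le\delta.$$

Divide $[0,1]$ into $L$ equal intervals. Let the random function $t(u)$ be constant on each, with independent $\mathrm{Un}(0,1)$ values, and define

$$\alpha(u)=\alpha_0(u)+g\{u,t(u)\},\qquad \pi(u)=\psi[u,g\{u,t(u)\}].$$

Then $E\|\pi-\pi_0\|_1\le\delta$. Also $\sup|\alpha-\alpha_0|\le\delta$ when $\mathcal A=C[0,1]$, and $E\|\alpha-\alpha_0\|_2^2\le\delta^2$ otherwise. By Markov's inequality, $(\alpha,\pi)$ lies outside the set in (A1) with probability at most $\delta/r+\delta^2/r^2\le1/N$. Hence, $Ee_n(\alpha,\pi)\le\gamma'$ for $n\ge N$.

Draw $(\alpha,\pi)$, and then draw $n$ observations with $\beta=0$. Given any $u_1,\dots,u_n$ in distinct intervals, the pairs $(x_i,y_i)$ have exactly their conditional law under (3.1). Two of the $u_i$ share an interval with probability at most $n^2/L$. The selection probability under (3.1) is therefore at most $\gamma'+n^2/L$. Letting $L\to\infty$ completes the proof. □

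*Proof of Lemma 2.* *Step 1: The least squares fits.* For any $K$, only $o(n)$ cubes meet $[-K,K]^q$. The other occupied cubes are no more numerous than the $u_i$ outside this set. Hence, $J=o_p(n)$.

Let $g(u)$ be square integrable. Approximating $g$ in mean square by a uniformly continuous function, and using the fact that $I-S_h$ is a projection, we find that

$$n^{-1}\|(I-S_h)\{g(u_1),\dots,g(u_n)\}'\|^2=o_p(1).$$

In particular, $\Delta=o_p(1)$.

Write $X=M+\Xi$, where $M$ has rows $E(x_i\mid u_i)'$, and put $V(u)=\mathrm{tr}\,\mathrm{cov}(x\mid u)$. In the Frobenius norm, $\|(I-S_h)M\|^2=o_p(n)$. Given the $u_i$, the mean of $\|S_h\Xi\|^2$ is

$$\sum_i(S_h)_{ii}V(u_i)\le KJ+\sum_iV(u_i)I\{V(u_i)>K\}$$

for every $K$, so $\|S_h\Xi\|^2=o_p(n)$. Consequently, $\hat\Sigma=X_h'X_h/n\to\Sigma$ in probability.

Next, $X_h'A=\{(I-S_h)M\}'A+\Xi'A$. Given the $u_i$, the mean of $\|\Xi'A\|^2$ is at most $\|A\|^2\max_iV(u_i)$, and $\max_iV(u_i)=o_p(n)$. Let $P$ be the projection on the columns of $X_h$. It follows that $\|PA\|^2=\|A\|^2o_p(1)$. Writing $\epsilon$ also for the vector of errors, we obtain

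$$\rho^2:=n^{-1}\|P(A+\sigma\epsilon)\|^2=\Delta^2o_p(1)+O_p(n^{-1}). \tag{A2}$$

The residual vector of the full fit is $(I-P)A+\sigma(I-S_h-P)\epsilon$. Given the covariates, a quadratic form in $\epsilon$ whose matrix is a projection has mean equal to the rank and variance bounded by a constant times the rank. The cross term in $\mathrm{SSE}_F$ is $O_p(\|A\|)$. Therefore,

$$\hat\sigma^2=\sigma^2+\Delta^2\{1+o_p(1)\}+O_p(n^{-1/2}). \tag{A3}$$

This gives the stated upper bound for $\hat\kappa$. Since $\tilde\sigma\le\sigma$ with probability tending to one, it also gives $\hat\kappa\ge\Delta^2/(2\sigma^2)+n^{-1/3}/2$ with such probability. By (A2), $\rho^2=o_p(\hat\kappa)$.

Finally, $X_h(\hat\beta_F-\beta)=P(A+\sigma\epsilon)$, and $\beta$ is supported on $\mathcal S_T$. Hence,

$$\mathrm{SSE}_T-\mathrm{SSE}_F\le n\rho^2,\qquad\|\hat\beta_F-\beta\|+\|\hat\beta_T-\hat\beta_F\|=O_p(\rho). \tag{A4}$$

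This proves the first assertions.

*Step 2: The path contains the oracle estimator.* Here we use only $\rho=o_p(b_n)$ and $nb_n\to\infty$, both of which follow from $\hat\kappa=o_p(b_n^2)$. Take $\nu>0$ below the smallest eigenvalue of $\Sigma$, and put $C=\{d(a+2)/\nu\}^{1/2}$. Let $\lambda$ be the largest member of $\Omega$ not exceeding $b_n/(C+a+1)$, so that $\rho=o_p(\lambda)$. All statements below hold with probability tending to one.

Up to a constant, (2.2) equals

$$\tfrac12(b-\hat\beta_F)'\hat\Sigma(b-\hat\beta_F)+\sum_jp_\lambda(|b_j|).$$

Its value at $\hat\beta_T$ is at most $d(a+1)\lambda^2/2+o_p(\lambda^2)$. Hence, every minimiser $b$ satisfies $\|b-\beta\|\le C\lambda$. For $j\in\mathcal S_T$, both $|b_j|$ and $|\hat\beta_{Tj}|$ then exceed $a\lambda$, where the penalty is constant.

The vector $\xi=\hat\Sigma(\hat\beta_T-\hat\beta_F)$ vanishes on $\mathcal S_T$, and $\|\xi\|=o_p(\lambda)$. The objective at $b$ exceeds that at $\hat\beta_T$ by at least

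$$\frac\nu2\sum_{j\in\mathcal S_T}(b_j-\hat\beta_{Tj})^2+\sum_{j\notin\mathcal S_T}\Big\{\frac\nu2b_j^2+\lambda\min(|b_j|,\lambda)-\|\xi\|\,|b_j|\Big\}.$$

Since $\|\xi\|<\lambda\min(1,\nu/2)$, this is positive unless $b=\hat\beta_T$. Thus, $\hat\beta_\lambda=\hat\beta_T$, with support $\mathcal S_T$. By (A4), the value of (2.3) at this $\lambda$ is at most

$$\log\mathrm{SSE}_F+O_p(\rho^2)+|\mathcal S_T|\kappa. \tag{A5}$$

*Step 3: Underfitted models.* If $\mathcal S_\lambda\not\supset\mathcal S_T$, then $\mathrm{SSE}_\lambda-\mathrm{SSE}_F\ge n\nu b_n^2/2$, by (A4). The criterion is then at least $\log\mathrm{SSE}_F+cb_n^2$ for a constant $c>0$. This exceeds (A5) whenever $\rho^2+\kappa=o_p(b_n^2)$.

*Step 4: The remaining models.* If $\mathcal S_\lambda$ strictly contains $\mathcal S_T$, the criterion is at least $\log\mathrm{SSE}_F+(|\mathcal S_T|+1)\hat\kappa$. This exceeds (A5) because $\rho^2=o_p(\hat\kappa)$. If $\mathcal S_\lambda=\mathcal S_T$, then $\mathrm{SSE}_\lambda\ge\mathrm{SSE}_T$, with equality only when $\hat\beta_\lambda=\hat\beta_T$. □

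*Proof of Theorem 1.* Suppose that the conclusion fails. Apply Lemma 1 with $F=N(0,1)$, $\mathcal A=C[0,1]$ and $\gamma=1$. Choose $0<\eta<\min(\eta_0,\delta/2)$ and $0<b\le\eta\delta$. Let $H_x$ be uniform on $[bx-\eta,bx+\eta]$. These distributions are supported in $[-\delta,\delta]$, and their total variation distance is $b/(2\eta)\le\delta$.

Model (3.1) is now a model in the hypothesis of the theorem, with $\beta=b$. Yet its selection probability is eventually at most $\gamma'<1$, a contradiction.

For the last assertion, fix $\beta\ne0$. Then (A2) gives $\rho=o_p(1)$. Steps 2 and 3 of the preceding proof therefore show that (2.3), with any $\kappa\to0$, retains $x$ with probability tending to one. □

*Proof of Lemma 3.* Condition on the covariates. Within a cube $Q$, let $R_Q$ be the projection orthogonal to the constant vector, the columns of $X$ and the vector of values $\alpha(u_i)$. Then $\mathrm{SSE}_Q\ge\sigma^2\epsilon'R_Q\epsilon$, and $R_Q$ has rank at least $n_Q-d-2$.

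At most $n^{1/4}$ cubes have $n_Q\ge n^{3/4}$. For each of them, Chebyshev's inequality bounds the probability that $\epsilon'R_Q\epsilon<(1-2n^{-1/8})n_Q$ by $O(n^{-1/2})$. Hence, the minimum in (3.2) is at least $\sigma^2-o_p(1)$.

The ball of radius $r_n$ about $u_0$ meets at most $3^q$ cubes, and one of these has probability at least $n^{-1/5}/(3^qC)$. With probability tending to one, that cube has $n_Q\ge n^{3/4}$. All its points lie within $2r_n$ of $u_0$. Using the intercept $\alpha(u_0)$ and slope $\beta$, we obtain

$$\mathrm{SSE}_Q/n_Q\le\sigma^2+C^2\omega(2r_n)^2+O_p(n^{-3/8}).$$

With probability tending to one, this is at most $\sigma^2+\omega(2r_n)+n^{-1/8}$. Both assertions follow. □

*Proof of Lemma 4.* Write $y_i=\mu_i+\sigma\epsilon_i$. An open set is a countable union of dyadic cubes of side at most one. Hence, there is a fixed such cube $Q_0$, of positive probability, on which the regression function is bounded by a constant $B$.

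With probability tending to one, $\max_i|\sigma\epsilon_i|\le\ell/2$ and $Q_0$ is admissible. Every admissible cube then belongs to the family $\mathcal Q$ of cubes that have at least $n/\ell$ observations, all with $|\mu_i|\le2\ell$. This family depends only on the covariates and has at most $\ell(\ell+1)$ members.

Condition on the covariates. For a cube in $\mathcal Q$ and $j\le2k$, we have $E(y_i^{2j})\le(3\ell)^{4k}=n^{1/5+o(1)}$ for large $n$. By Chebyshev's inequality and a union bound, with probability tending to one, all sample moments of order at most $2k$ in all these cubes are within $n^{-1/4}$ of their means.

For $0\le v\le\ell$, the absolute coefficients of the Hermite polynomial sum to at most

$$\{1+(2kv)^{1/2}\}^{2k}\le(2\ell)^{2k}=n^{1/10+o(1)}.$$

Thus, $|T_Q(v)-ET_Q(v)|\le1$, simultaneously for $Q\in\mathcal Q$ and $v\in[0,\ell]$.

The polynomial is $(2k)!$ times the coefficient of $t^{2k}$ in $\exp(ty_i-vt^2/2)$. For $v\le\sigma^2$, its mean is therefore $E(\mu_i+\tau Z)^{2k}$, where $\tau^2=\sigma^2-v$ and $Z\sim N(0,1)$. In particular, $T_{Q_0}(\sigma^2)\le B^{2k}+1\le2B_n^{2k}$ for large $n$, so $\tilde\sigma^2\le\sigma^2$.

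Conversely, $E(\mu_i+\tau Z)^{2k}\ge\tau^{2k}(2k-1)!!\ge(\tau^2k/e)^k$. If $v\le\sigma^2$ belongs to the set in (3.3), then $(\tau^2k/e)^k\le3B_n^{2k}$. For large $k$, this gives $\tau^2\le3B_n^2/k$. □

*Proof of Lemma 5.* We first record a compactness fact. Suppose that $H_j*F_{s_j}\to F_\sigma$ weakly and $s_j\to s$. Then the $H_j$ are tight, so $F_\sigma=H*F_s$ for some $H$.

It follows that the set of $c\in[0,1]$ with $F=F_c*G$ for some $G$ is closed. It is also closed under multiplication, and is known as the decomposability semigroup (Urbanik, 1972). If $c_0=1$, powers of its elements would be dense in $[0,1]$, and $F$ would be self-decomposable. Hence, $c_0<1$.

Convergence in $D$ to a distribution implies weak convergence, by Lévy's continuity theorem. The compactness fact therefore shows that, for $c_2\in(c_0,c_1)$ and any $\eta>0$,

$$\inf\{D(F_\sigma,H*F_s):H\text{ arbitrary},\ c_2\sigma\le s\le\sigma-\eta\}>0. \tag{A9}$$

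The residual vector is $(I-P)A+\sigma\epsilon-\sigma(S_h+P)\epsilon$. Let $\hat H$ be the empirical distribution of the entries of $(I-P)A$, which depend only on the covariates. Given the covariates, the empirical characteristic function of $(I-P)A+\sigma\epsilon$ has mean $\varphi_{\hat H}(t)\varphi_F(\sigma t)$ and variance at most $1/n$. Also $E\|(S_h+P)\epsilon\|^2\le J+d$. Hence,

$$D(\hat G,\hat H*F_\sigma)=O_p[\{(J+d)/n\}^{1/2}].$$

Since $J=o_p(n)$, and $\hat\sigma\to\sigma$ in probability by (A3), the value $\sigma$ belongs to the set in (3.4) with probability tending to one. Thus, $\mathrm{pr}(\tilde\sigma\le\sigma)\to1$.

Finally, $D(\hat H*F_\sigma,F_\sigma)\le2\Delta$, so $D(\hat G,F_\sigma)=o_p(1)$. By (A9), with probability tending to one, no $s\le\sigma-\eta$ belongs to the set in (3.4). □

*Proof of Theorem 2.* Lemmas 3–5 give $\mathrm{pr}(\tilde\sigma\le\sigma)\to1$ and $\tilde\sigma\to\sigma$ in probability. Lemma 2 then gives $\hat\kappa=o_p(1)$. Since $b_n$ is a positive constant, all its conclusions apply. □

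*Proof of Theorem 3.* Sufficiency is Theorem 2 under Condition 3(c). For necessity, let $F$ be self-decomposable. It has a density, because its characteristic function is integrable. For $\sigma>1$, write $F_\sigma=F*G$. Then $G$ has mean 0 and variance $\sigma^2-1$.

We claim that $G$ has a density. We use three facts from Sato (1999, §§15 and 27):

1. A self-decomposable distribution and its factors $G$ are infinitely divisible.
2. The Lévy measure of a self-decomposable distribution on the line is absolutely continuous.
3. An infinitely divisible distribution whose Lévy measure is infinite and absolutely continuous has a density.

The Lévy measure of $G$ is dominated by that of $F_\sigma$, so it is absolutely continuous. The claim follows unless this measure is finite and $G$ has no normal component. In that case, $|\varphi_G|\ge c>0$ everywhere, and $|\varphi_F(\sigma^j)|\ge c^j|\varphi_F(1)|$ for all $j$. An infinitely divisible characteristic function has no zeros, so this contradicts the assumed decay.

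Suppose that a consistent selector exists in the simple design. Apply Lemma 1 with $\mathcal A=L^2[0,1]$ and $\gamma=1/2$. Choose $\sigma>1$ with $\sigma^2-1\le\delta^2/2$, and let $H_x$ be $G$ shifted by $bx$. Since $G$ has a density, the requirements of Lemma 1 hold for small $b>0$. Model (3.1) is then (2.1) with $\beta=b$ and scale $\sigma$. Its selection probability is eventually below $1/2$, a contradiction. □

*Proof of Theorem 4.* In part (i), Condition 3(b) holds and $\Delta$ is bounded by a negative power of $n$. Lemmas 2 and 4 give $\hat\kappa=O_p(B_n^2\zeta_n^2)=o_p(b_n^2)$, and Lemma 2 applies.

For part (ii), we may assume $\gamma\le1$. Apply Lemma 1 with $F=N(0,1)$ and $\mathcal A=C[0,1]$. Put

$$m=\lceil3\log n/\log\log n\rceil,\qquad\tau=\delta/(2m^{1/2}),\qquad\beta_n=\delta\tau.$$

Let $z_j$ and $w_j$, $j=1,\dots,m$, be the nodes and weights of Gaussian quadrature for $Z\sim N(0,1)$. This rule is exact for polynomials of degree at most $2m-1$, and $|z_j|\le2m^{1/2}$. With $\mathrm{He}_l$ the monic Hermite polynomials, define

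$$\Lambda(z)=\sum_{l=0}^{m-1}\delta^l\,\mathrm{He}_l(z)/l!.$$

The full series equals $\exp(\delta z-\delta^2/2)$, which is at least $\exp(-2m^{1/2}-1)$ at the nodes. For $l\ge m$, we have $|\mathrm{He}_l(z_j)|=|E(z_j+\mathrm iZ)^l|\le(3l^{1/2})^l$. The omitted terms therefore sum to at most $2(3e/m^{1/2})^m$ in absolute value, for large $m$. Hence, $\Lambda(z_j)>0$ for large $n$.

Let $H_0$ and $H_1$ put masses $w_j$ and $w_j\Lambda(z_j)$, respectively, at $\tau z_j$. Both are probability distributions on $[-\delta,\delta]$. By exactness of the quadrature,

$$2\|H_0-H_1\|_{\rm TV}\le[E\{\Lambda(Z)-1\}^2]^{1/2}\le(e^{\delta^2}-1)^{1/2}\le2\delta.$$

For $l<m$, exactness and orthogonality give $\sum_jw_jz_j^l\Lambda(z_j)=E\{Z^l\Lambda(Z)\}=E(Z+\delta)^l$. Thus, $H_x$ and $N(\beta_nx,\tau^2)$ have the same moments of every order below $m$.

Let $d_l$ be the difference between their $l$th moments, and let $\phi$ be the standard normal density. The expansion $\phi(y-w)=\phi(y)\sum_lw^l\mathrm{He}_l(y)/l!$ bounds the $L^1$ distance between their convolutions with $\phi$ by

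$$\sum_{l\ge m}\frac{|d_l|}{(l!)^{1/2}}\le\sum_{l\ge m}\frac{1+(2\tau l^{1/2})^l}{(l/e)^{l/2}}\le4(e/m)^{m/2}=n^{-3/2+o(1)},$$

for large $n$.

A sample of size $n$ from (3.1) is therefore within $o(1)$, in total variation, of a sample from (2.1) with $\alpha_0$, $\pi_0$, $\beta_n$ and $\sigma_n^2=1+\tau^2$. Lemma 1 bounds the selection probability under the former by $\gamma$. Finally, $\beta_n/\zeta_n\to\delta^2/(2\sqrt3)$. □

*Proof of Theorem 5.* Let $f_{\mathcal S}$ be the conditional mean of $f$ given the cell formed from $\mathcal S$, and put $a_{\mathcal S}^2=E(f-f_{\mathcal S})^2$. The within-cell sum of squares equals $\sum_i\{y_i-f_{\mathcal S}(z_i)\}^2$ minus a nonnegative term. The mean of that term is bounded by a constant times the number of cells, which is $O(n^{1/2})$. Hence,

$$\hat\sigma^2_{\mathcal S}=\sigma^2+a_{\mathcal S}^2+O_p(n^{-1/2}).$$

If $\mathcal S\not\supset\mathcal S_T$, then $a_{\mathcal S}^2\ge E\{\mathrm{var}(f\mid z_{\mathcal S})\}>0$, where $z_{\mathcal S}$ denotes the coordinates in $\mathcal S$. If $\mathcal S\supset\mathcal S_T$, approximation by continuous functions gives $a_{\mathcal S}\to0$.

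Under the product of the marginals, the best approximation to $f$ that is constant on the cells of $\mathcal S_F$ depends only on the coordinates in $\mathcal S_T$. The bounds on the density therefore give $a^2_{\mathcal S_T}\le Ca^2_{\mathcal S_F}$ for a constant $C$.

The proof of Lemma 4 applies unchanged to (4.1). It follows that $\tilde\kappa=o_p(1)$, and that $\tilde\kappa^2\ge a^2_{\mathcal S_F}$ with probability tending to one. The first fact excludes every underfitted model. For an overfitted model, the two facts give

$$\hat\sigma^2_{\mathcal S_T}-\hat\sigma^2_{\mathcal S}\le C\tilde\kappa^2+O_p(n^{-1/2})=o_p(\tilde\kappa),$$

while its penalty is larger by at least $\tilde\kappa$. □
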